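\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Real}{\mathbb{R}}

\title{Parallel Search with no Coordination\\ and the Speed of Travelling Fronts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2016, Korman and Rodeh studied $k$ independent, identical searchers looking for a treasure placed uniformly in one of $M$ ordered boxes. The speed-up at box $x$ is $x$ divided by the expected time to open it. They showed that the best harmonic mean of these speed-ups tends to $k(k+1)/(3k-1)$ as $M$ grows.

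For all $k\ge2$ and $M$ we determine, up to one time step, all achievable vectors of expected times. Give each box a deadline, and let $n(u)$ count the deadlines that are at most $u$. If the reaction--diffusion equation $u_t=u_{zz}+n(u)-u$ has a front invading the state $0$ faster than $\sqrt k-1/\sqrt k$, then the deadlines cannot be met in expectation. Otherwise they can be met with one extra step.

This correspondence gives three tight bounds for a random treasure. First, for every $s$ we find in closed form the largest limiting probability that the treasure lies in a box with speed-up at least $s$. For large $k$ it is about $99.1\%$ at $s=k/3$ and $64.7\%$ at $s=k$. Second, the best geometric mean of the speed-ups tends to $ke^{1/k-1}$. Third, the best arithmetic mean is $\frac{(k+1)^2}{4k}\ln(M/k)+O(k)$ for $M\ge k$. The upper bound of Korman and Rodeh, which is stated for the arithmetic mean, must therefore be read as a bound on the harmonic mean.
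\end{abstract}

\section{Introduction}

In a \emph{non-coordinating} search algorithm, $k$ searchers run the same randomized program with independent coins and never communicate. Each opens one box per step, until somebody opens the box that holds the treasure. Such algorithms tolerate crashes, and they pay for this by duplicating work. Write $T_A(x)$ for the expected time until algorithm $A$ opens box $x$. A lone searcher scanning the boxes in order needs $x$ steps, so the \emph{speed-up} of $A$ at $x$ is $x/T_A(x)$.

Fraigniaud, Korman and Rodeh \cite{FKR16} proved that the best speed-up that can be guaranteed as $x\to\infty$ is
\[
s_k=\frac{(k+1)^2}{4k}.
\]
Korman and Rodeh \cite{KR16} then placed the treasure uniformly in $\{1,\dots,M\}$. They proved that the least possible mean of $T_A(x)/x$ tends to $\frac{3k-1}{k(k+1)}$. In this sense, random placement raises the speed-up from about $k/4$ to about $k/3$.

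We ask how much more a random treasure allows. How likely can it be to lie in a box with speed-up $k/2$, or $k$? How large can its expected speed-up be? The last quantity is in fact the objective defined in \cite{KR16}, although the proofs there concern the expectation of its inverse. These questions are not about weighted sums of the times $T_A(x)$, so they do not split into a separate convex problem for each time step. We answer them by describing the whole set of vectors $(T_A(1),\dots,T_A(M))$.

\subsection{Our Results}

Throughout, $k\ge2$. Given deadlines $\tau_1,\dots,\tau_M>0$, their \emph{counting function} is $n(u)=|\{x:\tau_x\le u\}|$. Consider the equation
\begin{equation}\label{eq:pde}
u_t=u_{zz}+n(u)-u ,
\end{equation}
in which both $z$ and $t$ are auxiliary variables. A \emph{front} of speed $c$ is a solution $U(z-ct)$ with $U$ bounded and decreasing to $0$. Put
\[
c_k=\sqrt k-\frac1{\sqrt k},\qquad\text{so that}\qquad s_k=1+\frac{c_k^2}{4}.
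\]
Our main result is Theorem \ref{thm:main}. If \eqref{eq:pde} has a front faster than $c_k$, then no algorithm has $T_A(x)\le\tau_x$ for all $x$. If it has none, then some algorithm has $T_A(x)\le\tau_x+1$ for all $x$. This holds for every $M$. A single pass over the sorted deadlines either builds such an algorithm or shows that the deadlines cannot be met (Algorithm \ref{alg:test}).

As an illustration, the deadlines $x/s$ give a reaction term close to $(s-1)u$ for $u\le M/s$. The classical Fisher--KPP speed for this term is $2\sqrt{s-1}$, and it equals $c_k$ exactly when $s=s_k$.

We then prove three tight bounds for a uniformly placed treasure (Theorems \ref{thm:upper} and \ref{thm:lower}).

\paragraph{The probability of a given speed-up.}
Let $\rho_k(s)=1$ for $0<s\le s_k$. For $s>s_k$ let
\begin{equation}\label{eq:rho}
\rho_k(s)=\frac{1+kE}{s+kE},\qquad\text{where}\qquad
E=\exp\left(\frac{c_k}{\sqrt{s-s_k}}\arcsin\sqrt{\frac{s_k}{s}}\right).
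\end{equation}
The largest number of boxes on which an algorithm can have speed-up at least $s$ lies between $\lfloor\rho_k(s)(M-s)\rfloor$ and $\rho_k(s)(M+1)$. Some values are:
\[
\begin{array}{c|cc|ccc}
 &\multicolumn{2}{c|}{k=2}&\multicolumn{3}{c}{k\to\infty}\\ \hline
s&6/5&2&k/3&k/2&k\\
\rho_k(s)&0.997&0.83&0.991&0.906&0.647
\end{array}
\]
For comparison, integrating the optimal function of \cite{KR16} gives the limiting inverse speed-up $1-\frac{k-1}{k+1}(x/M)^{1/(k-1)}$. That algorithm thus reaches $6/5$ on half of the boxes when $k=2$, and $k/3$ on about $63\%$ of them when $k$ is large. Our algorithm depends on $s$, and the boxes it gives up are the first ones.

\paragraph{The geometric mean.}
As $M\to\infty$, the best geometric mean of the speed-ups tends to
\[
k\,e^{1/k-1}.
\]
This is about $1.213$ for two searchers, $1.540$ for three, and $k/e$ for large $k$. It is a natural ceiling for averaged speed-ups. Indeed, a lone searcher following a fixed permutation has geometric mean exactly $1$. Under any power mean of positive order, it therefore beats the sequential scan merely by changing the order. All other power means are at most the geometric one.

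\paragraph{The arithmetic mean.}
For all $M\ge k$,
\[
\left|\ \sup_A\frac1M\sum_{x=1}^M\frac{x}{T_A(x)}\ -\ s_k\ln\frac Mk\ \right|\le 3k .
\]
So Theorem 2 of \cite{KR16} fails for the objective as defined there, although it is correct for the harmonic mean. Coordinating searchers open at most $k$ new boxes per step. By Jensen's inequality their arithmetic mean is at most $\sum_{j\le M}1/\lceil j/k\rceil=k\ln(M/k)+O(k)$, and scanning backwards attains this up to $O(k)$. Under this objective, the cost of not coordinating therefore tends to $k/s_k$, just as for an adversarial treasure.

\medskip
The proofs rest on one identity. In an algorithm that is optimal for a weighted sum, the time of each box is, up to rounding, a sum of pairwise delays. The delay kernel is the step response of the linear operator in the front equation. Hence these algorithms correspond exactly to fronts.

\subsection{Related Work}

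The model, its description by matrices, and the column-by-column optimization come from \cite{FKR16,KR16}. The closest later work is \cite{KR17} and the journal paper \cite{FKR19}. These give an optimal algorithm $A^\star$ for every prior on the boxes, and evaluate it for uniform and Pareto priors. Our Lemma \ref{lm:weighted} is their optimality result in continuous time. By convex duality, it describes the achievable vectors implicitly, through one inequality for each prior. Our criterion eliminates the prior. The use of Birkhoff's theorem to turn matrices into search strategies appears in \cite{KR18}. For one searcher the problem is linear, and the answer is Rado's description of the permutahedron \cite{Rado}.

The study of travelling fronts begins with \cite{Fisher,KPP}. Our kernel is the front of McKean's piecewise linear model \cite{McKean}. Matching exponential and trigonometric pieces, as in Section \ref{sct:three}, is standard for such models and for fronts with a cut-off \cite{McKean,BrD,BDL}. The integration by parts in Claim \ref{clm:bd} is the argument of Benguria and Depassier \cite{BD} for their variational principle. We know of no earlier link between these fronts and non-coordinating search. All facts about fronts that we need are proved below.

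\section{Preliminaries}

\subsection{Setup}

An algorithm $A$ is a probability distribution on sequences of boxes from $\{1,\dots,M\}$. Each searcher draws a sequence independently. If $N_A(x,t)$ is the probability that a given searcher has not opened $x$ in its first $t$ steps, then
\[
T_A(x)=\sum_{t=0}^\infty N_A(x,t)^k\ \ge 1 .
\]
Inequalities between vectors are coordinatewise, and $a_+=\max(a,0)$.

\subsection{From Algorithms to Schedules}

\begin{definition}
A \emph{schedule} on a nonempty set $S$ of boxes is a function $N:S\times[0,|S|]\to[0,1]$, non-increasing in $t$, with $\sum_{x\in S}(1-N(x,t))=t$ for all $t$. Its times are $T_N(x)=\int_0^{|S|}N(x,t)^k\,dt$.
\end{definition}

Each row of a schedule is $1$-Lipschitz and goes from $1$ to $0$. Hence $0<T_N(x)<|S|$, and the schedules on $S$ form a compact convex set in the uniform norm. On this set, $T_N(x)$ is continuous and convex.

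\begin{claim}\label{clm:round}
(i) For every algorithm $A$ and nonempty set $S$ of boxes, some schedule $N$ on $S$ has $T_N(x)<T_A(x)$ for all $x\in S$.
(ii) For every schedule $N$ on $S$, some algorithm $A$ has $T_A(x)\le T_N(x)+1$ for all $x\in S$.
\end{claim}

The proof is in Appendix \ref{apx:round}. The times of a schedule make sense for every real $k>1$. We allow such $k$ up to and including Claim \ref{clm:fronts}.

\subsection{Weighted Sums}

Assign a real \emph{position} $z_x$ to each $x\in S$, and write
\[
\zeta=(z_x)_{x\in S},\qquad q_x=e^{z_x/\sqrt k},\qquad w_x=q_x^{k-1}=e^{c_kz_x}.
\]
Every positive weight vector $w$ arises in this way. Define the schedule $N_\zeta$ by
\[
N_\zeta(x,t)=\min(1,\alpha/q_x),\qquad\text{where}\qquad t=\sum_{y\in S}(1-\alpha/q_y)_+ .
\]
The second equation is a decreasing bijection between $\alpha\in[0,\max_y q_y]$ and $t\in[0,|S|]$. We write $T_\zeta$ for $T_{N_\zeta}$.

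\begin{lemma}[after \cite{FKR16,KR17}]\label{lm:weighted}
Every schedule $N$ on a set containing $S$ satisfies $\sum_{x\in S}w_xT_N(x)\ge\sum_{x\in S}w_xT_\zeta(x)$. Equality forces $N=N_\zeta$ on $S\times[0,|S|]$.
\end{lemma}
\begin{proof}
Fix $t\le|S|$ and its $\alpha$. The number $N_\zeta(x,t)$ is the unique minimizer of $w_xa^k-k\alpha^{k-1}a$ over $a\in[0,1]$. Also $\sum_{S}N(x,t)\ge|S|-t=\sum_SN_\zeta(x,t)$. Summing over $S$ gives $\sum_Sw_xN(x,t)^k\ge\sum_Sw_xN_\zeta(x,t)^k$, strictly unless the two columns agree on $S$. Now integrate over $t$ and use continuity.
\end{proof}

\section{From Schedules to Fronts}

Define
\[
K(z)=\begin{cases}
\frac1{k+1}\,e^{-\sqrt k\,z}& z\ge0,\\[2pt]
1-\frac k{k+1}\,e^{z/\sqrt k}& z\le0,
\end{cases}
\qquad\qquad
W_\zeta(z)=\sum_{y\in S}K(z-z_y).
\]

\begin{lemma}\label{lm:kernel}
For every $x\in S$, $T_\zeta(x)=W_\zeta(z_x)$.
\end{lemma}
\begin{proof}
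Changing the variable from $t$ to $\alpha$ gives
\[
T_\zeta(x)=\sum_{y\in S}\frac1{q_y}\int_0^{q_y}\min(1,\alpha/q_x)^k\,d\alpha .
\]
The term of $y$ is $\frac1{k+1}(q_y/q_x)^k$ if $q_y\le q_x$, and $1-\frac k{k+1}q_x/q_y$ otherwise. In both cases it is $K(z_x-z_y)$.
\end{proof}

As a check, order the weights as $w_1\ge\dots\ge w_M$ and collect the two terms of each pair of boxes. The least weighted sum over all schedules is then
\[
\frac1{k+1}\sum_xw_x+\sum_{x<y}w_y\left(1-\frac{k-1}{k+1}\Big(\frac{w_y}{w_x}\Big)^{1/(k-1)}\right).
\]
For $w_x=1/(Mx)$ this tends to $1-\frac{(k-1)^2}{k(k+1)}=\frac{3k-1}{k(k+1)}$, the constant of \cite{KR16}.

Call a function on $\Real$ \emph{regular} if it is $C^1$ everywhere and $C^2$ outside a finite set. Relations that involve second derivatives are only required outside a finite set. Let
\[
LV=V-c_kV'-V''.
\]
The solutions of $LV=0$ are spanned by $e^{z/\sqrt k}$ and $e^{-\sqrt k\,z}$. The function $K$ is regular, since both of its one-sided derivatives at $0$ equal $-\sqrt k/(k+1)$. Also $K'<0$, and $LK$ is the indicator of $z<0$. Thus $W_\zeta$ is regular, decreases from $|S|$ to $0$, and satisfies
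\begin{equation}\label{eq:LW}
LW_\zeta(z)=|\{x\in S:z<z_x\}| .
\end{equation}
We use the following standard maximum principle, proved in Appendix \ref{apx:max}.

\begin{lemma}\label{lm:max}
If $D$ is regular and bounded below, and $LD\ge0$, then $D\ge0$.
\end{lemma}

\begin{definition}
Let $\nu$ be a non-decreasing function on $(0,\infty)$. A \emph{front of speed $c$ for $\nu$} is a bounded regular function $U$ with $U'<0$, $U(+\infty)=0$, and $U''+cU'+\nu(U)-U=0$.
\end{definition}

For $c=c_k$ the equation reads $LU=\nu(U)$. Note that the height $U(-\infty)$ is not prescribed. A front of height less than $M$ involves only the most urgent boxes.

\begin{claim}\label{clm:fronts}
The counting function $n$ of $\tau$ has a front of speed $c_k$ if and only if there are a nonempty set $S$ and positions $\zeta$ on $S$ such that $\tau_x=T_\zeta(x)$ for $x\in S$ and $\tau_x\ge|S|$ for $x\notin S$. In that case $W_\zeta$ is such a front.
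\end{claim}
\begin{proof}
Suppose $S$ and $\zeta$ are given. By Lemma \ref{lm:kernel}, $\tau_x\le W_\zeta(z)$ holds exactly when $x\in S$ and $z\le z_x$. So \eqref{eq:LW} says that $LW_\zeta=n(W_\zeta)$.

Conversely, let $U$ be a front. Put $S=\{x:\tau_x<U(-\infty)\}$, and $z_x=U^{-1}(\tau_x)$ for $x\in S$. Then $LU=n(U)=LW_\zeta$. Lemma \ref{lm:max}, applied to $\pm(U-W_\zeta)$, gives $U=W_\zeta$. Hence $|S|=U(-\infty)>0$, and $\tau_x=W_\zeta(z_x)=T_\zeta(x)$ on $S$.
\end{proof}

\subsection{The Criterion}

\begin{theorem}\label{thm:main}
Let $k\ge2$, and let $n$ be the counting function of $\tau\in(0,\infty)^M$. A schedule on $\{1,\dots,M\}$ with $T_N\le\tau$ exists if and only if $n$ has no front of speed greater than $c_k$. Consequently:
\begin{enumerate}
\item If $n$ has such a front, no algorithm satisfies $T_A(x)\le\tau_x$ for all $x$.
\item Otherwise, some algorithm satisfies $T_A(x)\le\tau_x+1$ for all $x$.
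\end{enumerate}
\end{theorem}
\begin{proof}
The consequences follow from Claim \ref{clm:round}. To prove the equivalence we vary the number of searchers. A superscript $\ell$ means that $k$ is replaced by the real number $\ell$. The speeds greater than $c_k$ are exactly the numbers $c_\ell$ with $\ell>k$.

Suppose $n$ has a front of speed $c_\ell$ with $\ell>k$. Take $S$ and $\zeta$ from Claim \ref{clm:fronts}, applied with $\ell$. Every row of a schedule lies strictly between $0$ and $1$ on some interval. So $T_N\le\tau$ would give
\[
T^\ell_N(x)<T_N(x)\le\tau_x=T^\ell_\zeta(x)\qquad\text{for all }x\in S,
\]
which contradicts Lemma \ref{lm:weighted}.

Now suppose that no schedule has $T_N\le\tau$. Let
\[
h(\ell)=\min_N\max_x\big(T^\ell_N(x)-\tau_x\big).
\]
By compactness, $h$ is continuous and $h(k)>0$. The schedule $1-t/M$ has all its times equal to $M/(\ell+1)$, so $h(\ell)<0$ for large $\ell$. Fix $\ell>k$ with $h(\ell)=0$, and a schedule $N$ with $T_N^\ell\le\tau$.

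The set of vectors $v$ such that $v\ge T^\ell_{N'}$ for some schedule $N'$ is convex. It is disjoint from the open set $\{v:v_x<\tau_x\text{ for all }x\}$. Separating the two gives a nonzero $w\ge0$ with $w\cdot T^\ell_{N'}\ge w\cdot\tau$ for all $N'$. Thus $N$ minimizes $w\cdot T^\ell$, and $T_N^\ell(x)=\tau_x$ on the support $S$ of $w$.

Put $z_x=(\ln w_x)/c_\ell$ for $x\in S$. One candidate for $N'$ runs $N^\ell_\zeta$ first and treats the remaining boxes afterwards. So $N$ attains equality in Lemma \ref{lm:weighted}, and it agrees with $N_\zeta^\ell$ on $S\times[0,|S|]$. This gives $\tau_x=T_\zeta^\ell(x)$ on $S$. It also forces $N(x,t)=1$ for $x\notin S$ and $t\le|S|$, so $\tau_x\ge|S|$ outside $S$. By Claim \ref{clm:fronts}, $n$ has a front of speed $c_\ell>c_k$.
\end{proof}

\subsection{Building the Algorithm}

To construct an algorithm, an inequality in the front equation is enough.

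\begin{lemma}\label{lm:super}
Let $n$ be the counting function of deadlines $(\tau_x)_{x\in S}$. Let $U$ be positive and regular, with $U'<0$ and $LU\ge n(U)$, and suppose its range contains all the deadlines. Then the positions $z_x=U^{-1}(\tau_x)$ satisfy $T_\zeta\le\tau$. Hence some algorithm has $T_A(x)\le\tau_x+1$ on $S$.
\end{lemma}
\begin{proof}
By \eqref{eq:LW}, $LW_\zeta=n(U)\le LU$. Lemma \ref{lm:max} gives $W_\zeta\le U$. Evaluate at $z_x$, and use Lemma \ref{lm:kernel} and Claim \ref{clm:round}.
\end{proof}

\begin{corollary}\label{cr:linear}
For any list of distinct boxes, some algorithm opens the $j$th box of the list in expected time at most $j/s_k+1$, for every $j$.
\end{corollary}
\begin{proof}
Take $\tau_j=j/s_k$ and $U=e^{-c_kz/2}$. Then $LU=s_kU\ge n(U)$.
\end{proof}

The same bound with additive term $10$, for infinitely many boxes, is in \cite{KR17}. For general deadlines, Algorithm \ref{alg:test} looks for a suitable $U$. Each piece of $U$ has the form $j+ae^{-\sqrt kz}+a'e^{z/\sqrt k}$, so each stage solves an equation in one variable.

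\begin{algorithm}[h]
\caption{Finding positions for deadlines $\tau_1\le\dots\le\tau_M$.}\label{alg:test}
\begin{algorithmic}
\State set $\tau_{M+1}=\max(\tau_M,M)$, $z_1=0$, and $U(z)=\tau_1e^{-\sqrt kz}$ for $z\ge0$
\For{$j=1$ to $M$}
\State extend $U$ leftwards from $z_j$ as a $C^1$ solution of $LU=j$, until it reaches $\tau_{j+1}$
\State \textbf{if} it never does, or $U'$ vanishes before or at that point, \textbf{then} reject
\State call that point $z_{j+1}$
\EndFor
\State return $\zeta=(z_1,\dots,z_M)$
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{clm:test}
If Algorithm \ref{alg:test} returns $\zeta$, then $T_\zeta\le\tau$. If it rejects, then no search algorithm has $T_A\le\tau$.
\end{claim}

The proof is in Appendix \ref{apx:test}.

\subsection{A Front with Three Pieces}\label{sct:three}

Demanding speed-up $s$ on an interval of $m$ boxes leads to counting functions close to
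\[
\nu_\beta(u)=\min\big(m,(su-\beta)_+\big).
\]

\begin{claim}\label{clm:three}
Let $s>s_k$ and $m>0$, and define $\beta>0$ by $m+\beta=m/\rho_k(s)$. Then $(m+\beta)/s<m$, and $\nu_\beta$ has a front $U$ of speed $c_k$ with $U(-\infty)=m$. This front is a multiple of $e^{-\sqrt kz}$ for large $z$, and $U'(-\infty)=0$.
\end{claim}
\begin{proof}
Put $\omega=\sqrt{s-s_k}$ and $a=\omega^{-1}\arcsin\sqrt{s_k/s}$. Then $e^{c_ka}$ is the number $E$ of \eqref{eq:rho}, and
\[
\omega\tan(\omega a)=\sqrt{s_k}=\tfrac12\big(\sqrt k+1/\sqrt k\big).
\]
On $[-a,a]$ let $P(z)=\lambda e^{-c_kz/2}\cos(\omega z)$, with $\lambda>0$. There $P>0$ and $LP=sP$. The ratio $P'/P=-c_k/2-\omega\tan(\omega z)$ equals $-\sqrt k$ at $a$ and $1/\sqrt k$ at $-a$. So $P$ extends to a $C^1$ function that is a multiple of $e^{-\sqrt kz}$ for $z\ge a$ and of $e^{z/\sqrt k}$ for $z\le-a$.

Let $U(z)=\int_z^\infty P$, and choose $\lambda$ so that $U(-\infty)=m$. The function $LU$ is continuous. It equals $0$ for $z\ge a$ and $m$ for $z\le-a$, and in between its derivative is $-LP=sU'$. Hence $LU=\nu_\gamma(U)$ with $\gamma=sU(a)$, and $(m+\gamma)/s=U(-a)<m$.

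It remains to identify $\gamma$. We have $U(a)=P(a)/\sqrt k$ and $P(-a)=EP(a)$, so
\[
m-\frac{m+\gamma}s=m-U(-a)=\sqrt k\,P(-a)=kE\,\frac\gamma s .
\]
Thus $(s-1)m=(1+kE)\gamma$. This says that $m+\gamma=m/\rho_k(s)$, so $\gamma=\beta$.
\end{proof}

\section{Upper Bounds}

\begin{theorem}\label{thm:upper}
Let $k\ge2$. Every algorithm $A$ on $M$ boxes satisfies the following.
\begin{enumerate}
\item For every $s>0$, at most $\rho_k(s)(M+1)$ boxes have speed-up at least $s$.
\item The geometric mean of the speed-ups is at most $ke^{1/k}(M!)^{1/M}/M$. This bound tends to $ke^{1/k-1}$ as $M\to\infty$.
\item If $M\ge k$, the arithmetic mean of the speed-ups is at most $s_k\ln(M/k)+3k$.
\end{enumerate}
\end{theorem}

All three parts follow from one inequality. Call $g:(0,m)\to(0,\infty)$ \emph{admissible} if it is $C^1$, $g'<0$, and $ug(u)$ is bounded. Put
\[
G(\tau)=\int_{\min(\tau,m)}^mg(u)\,du,
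\qquad
B(g)=\int_0^m\left(ug(u)+\frac{c_k^2}2\,\frac{g(u)^2}{|g'(u)|}\right)du .
\]
If $n$ is the counting function of positive numbers $\tau_x$, then $\sum_xG(\tau_x)=\int_0^mng$.

\begin{claim}[after \cite{BD}]\label{clm:bd}
Let $U$ be a front of speed $c_k$ for $\nu$, with $U(-\infty)=m$ and $U'(-\infty)=0$, that is a multiple of $e^{-\sqrt kz}$ for large $z$. Then $\int_0^m\nu g\le B(g)$ for every admissible $g$. The function defined by $g(U(z))=e^{c_kz}$ is admissible and gives equality.
\end{claim}
\begin{proof}
Define $p$ on $(0,m)$ by $p(U(z))=-U'(z)$. The front equation becomes $\nu(u)-u=c_kp-pp'$. Near $0$ we have $p=\sqrt k\,u$ and $\nu=0$, and near $m$ we have $p\to0$. So $p^2g$ vanishes at both ends, and integration by parts gives
\[
\int_0^m(\nu-u)g=\int_0^m\Big(c_kpg-\tfrac12p^2|g'|\Big)\le\frac{c_k^2}2\int_0^m\frac{g^2}{|g'|}.
\]
The inequality maximizes a quadratic in $p$ at each point. It is an equality when $p|g'|=c_kg$, which holds if $g(U(z))=e^{c_kz}$. For this $g$, the product $ug(u)=U(z)e^{c_kz}$ is bounded because $0<c_k<\sqrt k$.
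\end{proof}

\begin{lemma}\label{lm:master}
For every algorithm $A$, every set $S$ of $m\ge1$ boxes, and every admissible $g$ on $(0,m)$,
\[
\sum_{x\in S}G(T_A(x))\le B(g).
\]
\end{lemma}
\begin{proof}
Since $G$ is non-increasing, Claim \ref{clm:round} reduces this to schedules on $S$. Let $N$ be a schedule maximizing $\sum_xG(T_N(x))$, and put $w_x=g(T_N(x))>0$. As $G$ is convex, every schedule $N'$ satisfies
\[
0\ge\sum_x\big(G(T_{N'}(x))-G(T_N(x))\big)\ge\sum_xw_x\big(T_N(x)-T_{N'}(x)\big).
\]
So $N$ minimizes a weighted sum, and Lemma \ref{lm:weighted} gives $N=N_\zeta$ for some $\zeta$. By Claim \ref{clm:fronts}, $W_\zeta$ is a front for the counting function $n$ of $T_N$. Claim \ref{clm:bd} applies to it, and gives $\sum_xG(T_N(x))=\int_0^mng\le B(g)$.
\end{proof}

\subsection{The Probability of a Given Speed-up}

We may assume $s>s_k$. Suppose $A$ has speed-up at least $s$ on a set $S$ of $m\ge1$ boxes. The $j$th smallest element of $S$ is at most $M-m+j$, so its time is at most $(M-m+j)/s$. The counting function $n$ of the times on $S$ therefore satisfies $n\ge\nu_{M-m+1}$.

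Take $\beta$ and $U$ from Claim \ref{clm:three}, and let $g(U(z))=e^{c_kz}$. By Lemma \ref{lm:master} and the equality case of Claim \ref{clm:bd},
\[
\int_0^m\nu_{M-m+1}\,g\le\int_0^mng\le B(g)=\int_0^m\nu_\beta\,g<\infty .
\]
If $M-m+1<\beta$, then $\nu_{M-m+1}\ge\nu_\beta$, strictly so near the point $\beta/s\in(0,m)$. This contradicts the display. Hence $m/\rho_k(s)=m+\beta\le M+1$, which proves part 1.

\subsection{The Geometric Mean}

Take $m=M$, and put $b=M/k$ and $v=(M-u)/(M-b)$. Let
\[
g(u)=\begin{cases}1/u&0<u\le b,\\ v^{k-1}/b&b\le u<M.\end{cases}
\]
Both pieces have value $1/b$ and derivative $-1/b^2$ at $b$, so $g$ is admissible. Since $u(M-u)^{k-1}$ is largest at $b$, we have $g(u)\le1/u$ throughout. Also $G(b)=(k-1)/k$. It follows that
\[
\ln(b/\tau)\le G(\tau)-\frac{k-1}k\qquad\text{for all }\tau>0 .
\]
On $(0,b]$, both $ug$ and $g^2/|g'|$ equal $1$. On $[b,M)$ they equal $kv^{k-1}-(k-1)v^k$ and $v^k$, respectively. Using $M-b=(k-1)b$ and $c_k^2=(k-1)^2/k$, we get
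\[
B(g)=b\left(1+\frac{2(k-1)}{k+1}\right)+\frac{(k-1)^2}{2k}\,b\left(1+\frac{k-1}{k+1}\right)=kb=M .
\]
Lemma \ref{lm:master} now gives $\frac1M\sum_x\ln(b/T_A(x))\le1/k$. So the geometric mean of the times is at least $(M/k)e^{-1/k}$, which proves part 2.

\subsection{The Arithmetic Mean}

Again take $m=M$ and $b=M/k\ge1$. The function
\[
g(u)=\begin{cases}3-2u&0<u\le1,\\ u^{-2}&1\le u\le b,\\ b^{-2}e^{-2(u-b)/b}&b\le u<M\end{cases}
\]
is admissible, and $1/\tau\le G(\tau)+1/b$ for all $\tau\ge1$. The three intervals contribute to $B(g)$, in order,
\[
\frac56+\frac{13}{12}c_k^2,\qquad \Big(1+\frac{c_k^2}4\Big)\ln b,\qquad\text{and at most}\quad\frac34+\frac{c_k^2}8 .
\]
As $c_k^2\le k-3/2$, we get $B(g)\le s_k\ln b+2k$. Since $T_A(x)\ge1$, Lemma \ref{lm:master} gives
\[
\frac1M\sum_x\frac x{T_A(x)}\le\sum_x\frac1{T_A(x)}\le B(g)+\frac Mb\le s_k\ln\frac Mk+3k .
\]
This completes the proof of Theorem \ref{thm:upper}.\qed

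\section{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $k\ge2$.
\begin{enumerate}
\item For all $s>0$ and $M$, some algorithm has speed-up at least $s$ on at least $\lfloor\rho_k(s)(M-s)\rfloor$ boxes.
\item For every $M$, some algorithm has $T_A(x)\le\min(x,M/k)+1$ for all $x$. The geometric mean of its speed-ups tends to $ke^{1/k-1}$ as $M\to\infty$.
\item For every $M\ge k$, some algorithm has arithmetic mean speed-up at least $s_k\ln(M/k)-2k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Let $m=\lfloor\rho_k(s)(M-s)\rfloor$, which we may assume is positive. Define $\beta\ge0$ by $m+\beta=m/\rho_k(s)$, so that $\beta+s\le M-m$. For $1\le j\le m$, give box $M-m+j$ the deadline $(\beta+j)/s$.

If $s\le s_k$, then $\beta=0$ and Corollary \ref{cr:linear} meets these deadlines with one extra step. If $s>s_k$, their counting function is at most $\nu_\beta$, and they lie in the range $(0,m)$ of the front of Claim \ref{clm:three}. So Lemma \ref{lm:super} does the same. In both cases
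\[
T_A(M-m+j)\le\frac{\beta+j+s}s\le\frac{M-m+j}s .
\]

\emph{Part 2.} Let $b=M/k$ and $\tau_x=\min(x,b)$. Then $n(u)\le u$ for $u<b$, and $n\le M$ everywhere. Take
\[
U(z)=\begin{cases}b\,e^{-c_kz}&z\ge0,\\ M-(M-b)\,e^{z/\sqrt k}&z\le0.\end{cases}
\]
This function is regular, because $bc_k=(M-b)/\sqrt k$. We have $LU=U$ for $z>0$ and $LU=M$ for $z<0$. So Lemma \ref{lm:super} gives $T_A(x)\le\tau_x+1$. The average of $\ln(1+1/\tau_x)$ tends to $0$, and hence
\[
\liminf_{M\to\infty}\frac1M\sum_x\ln\frac x{T_A(x)}\ge\int_{1/k}^1\ln(ky)\,dy=\ln k-1+\frac1k .
\]
Theorem \ref{thm:upper} bounds the upper limit by the same number.

\emph{Part 3.} Apply Corollary \ref{cr:linear} to the list $M,M-1,\dots,1$. Since $s_k\le k$,
\[
\frac1M\sum_x\frac x{T_A(x)}\ge s_k\sum_{j=1}^M\frac{1-(j-1)/M}{j+s_k}
\ge s_k\left(\ln\frac M{1+s_k}-1\right)\ge s_k\ln\frac Mk-2k .\qedhere
\]
\end{proof}

\appendix
\section{Appendix}

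\subsection{Proof of Claim \ref{clm:round}}\label{apx:round}

(i) From a searcher's sequence, delete all boxes outside $S$ and all repeated visits. Then append any boxes of $S$ that are missing. The result is a random permutation of $S$ in which no box is opened later than before. Let $N(x,t)$ be the probability that $x$ is not among its first $t$ entries, interpolated linearly between integers. This is a schedule. For each integer $0\le t<|S|$,
\[
\int_t^{t+1}N(x,r)^k\,dr\le N(x,t)^k\le N_A(x,t)^k .
\]
The first inequality is strict for some $t$, because the row is not constant. Summing over $t$ gives $T_N(x)<T_A(x)$.

(ii) The matrix $N(x,t-1)-N(x,t)$, for $x\in S$ and $t=1,\dots,|S|$, is doubly stochastic. By the Birkhoff--von Neumann theorem, it is the expectation of a random permutation matrix. Let each searcher follow such a random permutation of $S$, and then open the other boxes. For $x\in S$, monotonicity gives $T_A(x)=\sum_{t=0}^{|S|-1}N(x,t)^k\le1+T_N(x)$.\qed

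\subsection{Proof of the Maximum Principle}\label{apx:max}

Suppose $D$ is negative somewhere. For small $\eta>0$, so is $F=D+\eta(e^{z/\sqrt k}+e^{-\sqrt kz})$. We have $LF\ge0$, and $F\to\infty$ at both ends. So $F$ has a negative global minimum at some $z_0$, where $F'(z_0)=0$. Near $z_0$, outside a finite set, $F''\le F-c_kF'<0$. Thus $F'<0$ just to the right of $z_0$, which contradicts minimality.\qed

\subsection{Correctness of Algorithm \ref{alg:test}}\label{apx:test}

Suppose the algorithm returns $\zeta$. Continue $U$ to the left of $z_{M+1}$ with $LU=M$. Moving left, as long as $U'<0$ we have $U\ge M$, and so
\[
(e^{c_kz}U')'=e^{c_kz}(U-M)\ge0 .
\]
Hence $e^{c_kz}U'$ stays at most its negative value at $z_{M+1}$, and $U'$ never vanishes. By construction $LU=n(U)$, so Lemma \ref{lm:super} gives $T_\zeta\le\tau$.

Suppose instead that it rejects at stage $j$, and let $\zeta=(z_1,\dots,z_j)$. If $U'$ never vanishes and $U$ stays below $\tau_{j+1}$, then $U$ is bounded on $\Real$ and $LU=LW_\zeta$. Otherwise, let $z_0<z_j$ be the first zero of $U'$ that is met. Since $U'<0$ to its right, $U''(z_0)\le0$, and so $U(z_0)=j+U''(z_0)\le j$. Make $U$ constant to the left of $z_0$. It is then bounded and regular, and $LU\le LW_\zeta$.

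In both cases Lemma \ref{lm:max} gives $U\le W_\zeta$, so $\tau_i\le T_\zeta(i)$ for all $i\le j$. By Claim \ref{clm:round}, an algorithm with $T_A\le\tau$ would give a schedule on $\{1,\dots,j\}$ with $T_N(i)<T_\zeta(i)$ for all $i$. This contradicts Lemma \ref{lm:weighted}.\qed

\begin{thebibliography}{99}
\bibitem{BD} R. D. Benguria and M. C. Depassier. Speed of fronts of the reaction-diffusion equation. \emph{Phys. Rev. Lett.} 77, 1996. arXiv:patt-sol/9511003.
\bibitem{BDL} R. D. Benguria, M. C. Depassier and M. Loss. Rigorous results for the speed of Kolmogorov--Petrovskii--Piscounov fronts with a cutoff. arXiv:1010.3044, 2010.
\bibitem{BrD} \'E. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. \emph{Phys. Rev. E} 56, 1997.
\bibitem{Fisher} R. A. Fisher. The wave of advance of advantageous genes. \emph{Ann. Eugenics} 7, 1937.
\bibitem{FKR16} P. Fraigniaud, A. Korman and Y. Rodeh. Parallel exhaustive search without coordination. \emph{STOC} 2016. arXiv:1511.00486.
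\bibitem{FKR19} P. Fraigniaud, A. Korman and Y. Rodeh. Parallel Bayesian search with no coordination. \emph{J. ACM} 66(3), 2019.
\bibitem{KPP} A. Kolmogorov, I. Petrovskii and N. Piskunov. \'Etude de l'\'equation de la diffusion avec croissance de la quantit\'e de mati\`ere et son application \`a un probl\`eme biologique. \emph{Moscow Univ. Math. Bull.} 1, 1937.
\bibitem{KR16} A. Korman and Y. Rodeh. Parallel linear search with no coordination for a randomly placed treasure. arXiv:1602.04952, 2016.
\bibitem{KR17} A. Korman and Y. Rodeh. Parallel search with no coordination. \emph{SIROCCO} 2017. arXiv:1705.05704.
\bibitem{KR18} A. Korman and Y. Rodeh. Multi-round cooperative search games with multiple players. arXiv:1811.01270, 2018.
\bibitem{McKean} H. P. McKean. Nagumo's equation. \emph{Adv. Math.} 4, 1970.
\bibitem{Rado} R. Rado. An inequality. \emph{J. London Math. Soc.} 27, 1952.
\end{thebibliography}

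\end{document}
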